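# RANKING FROM COUNTEREXAMPLES AND COMPARISONS: A LINEAR SAVING ON THE INFORMATION BOUND, AND ITS IMPOSSIBILITY WITH EITHER QUERY ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must identify an unknown linear order on $n$ items. It may compare two items of its own choice, or propose an order and be shown a misordered pair of an adversary's choice. In the published table of exact values, which covers $n\le 6$, a learner that has proposals gains nothing from having comparisons too. We show that it eventually gains a linear amount. With both queries, the worst-case complexity lies between

$$\log_2 n!-8n\qquad\text{and}\qquad \log_2 n!-0.06\,n$$

for all large $n$. With proposals alone, even intransitive ones, it is at least $\log_2 n!-O(n\log\log n/\log n)$. In particular, linear orders have Littlestone dimension $\log_2 n!-o(n)$. Both lower bounds extend to the game started from a poset $P$ on $n$ points with $e(P)$ linear extensions. The two queries together need $\log_2 e(P)-8n$ rounds for every $P$. Proposals alone need $\log_2 e(P)-o(n)$ rounds whenever $P$ has height $o(n)$, and this bound on the height cannot be relaxed.

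## 1. Introduction

**The game.** In *ranking from counterexamples*, introduced by Alon, Moran and Moran [2], a learner proposes linear orders and an oracle answers each wrong proposal with a pair that it misorders. All answers in this paper are truthful, and $\log$ means $\log_2$.

The paper [1] computes the optimal number $Q(n)$ of proposals for $n\le7$. It finds that eleven counterexamples determine a ranking of seven items, although $\log 7!>12$ and sorting takes thirteen comparisons. It also recognises the game as one of five types of decision tree studied by Azad et al. [3]. These types use the following queries, which are the membership and equivalence queries of Angluin [4].

> **Comparison.** The learner names a pair and is told its order.
>
> **Hypothesis.** The learner orients every pair. The oracle confirms the orientation or names a pair on which it is wrong. The hypothesis is *proper* if it is a linear order.

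As [1] stresses, the saving at seven items is made by a learner with no say in which pair it hears about. We ask what such a say would be worth. *How far below $\log n!$ can counterexamples take a learner, and does it get further if it may also choose pairs?*

**What this paper does.** Write $h^{(k)}(n)$ for the worst-case number of queries that an optimal learner of type $k$ needs to determine the ranking. No final confirmation is charged, so $Q(n)=h^{(4)}(n)+1$ [1, Proposition 4.3]. The third column below is [3, Table 6], and the last four entries of the fourth column are proved here.

| $k$ | queries allowed | $n=3,4,5,6$ | $n\to\infty$ |
|---|---|---|---|
| 1 | comparisons | 3, 5, 7, 10 | $\log n!+o(n)$ [5] |
| 2 | hypotheses | 2, 4, 6, 9 | $\log n!-o(n)$ |
| 4 | proper hypotheses | 2, 4, 6, 9 | at least $\log n!-o(n)$ |
| 3 | comparisons and hypotheses | 2, 4, 6, 9 | $\log n!-\Theta(n)$ |
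| 5 | comparisons and proper hypotheses | 2, 4, 6, 9 | $\log n!-\Theta(n)$ |

The small values suggest that comparisons are useless once hypotheses are allowed. So does counting: the oracle can answer any comparison so that at least half the candidates survive, while the majority hypothesis leaves at most half. But a hypothesis is guaranteed to yield much more than one bit only in a position where no pair is nearly balanced. Comparisons let the learner build a position that stays unbalanced for linearly many rounds. An oracle that chooses every pair itself can prevent this.

**Earlier work.** The lower bound of [2] follows a balanced sorting tree. Applied to binary insertion, that method gives $\sum_{i\le n}\lfloor\log i\rfloor$, roughly $n/2$ below $\log n!$. It does not apply when the learner can make comparisons of its own.

Balanced-pair theorems apply to all five types and to any starting poset. Kahn and Saks [6] give the lower bound $\log_{11/3}e(P)$. The recently announced proof of the 1/3–2/3 conjecture (see [7] and the work cited there) gives $\log_3e(P)$. Aires [8] shows that large width forces a pair of balance near $1/2$. Since a poset of width $w$ has at most $w^n$ extensions, this gives $(1-\varepsilon)\log e(P)-O_\varepsilon(n)$. Our bounds have coefficient exactly one. They are counterparts of Fredman's theorem that $\log e(P)+2n$ comparisons suffice [9].

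The closest work in method is Sergeev's proof, by inserting items in groups, that $\log n!+o(n)$ comparisons suffice for sorting [5]. That theorem bounds the deepest leaf of a comparison tree from above. A lower bound for counterexamples needs a tree whose *shallowest* leaf is deep.

**Results.**

- *Counterexamples alone* (Section 4). $Q(n)-1\ge h^{(2)}(n)\ge\log n!-O(n\log\log n/\log n)$ (Theorem 4.1). So the saving found in [1] never becomes linear.
- *Both queries* (Section 5). $h^{(5)}(n)\le\log n!-\frac n4\log\frac{32}{27}+o(n)$ (Theorem 5.1), and $h^{(3)}(P)\ge\log e(P)-8n$ for every poset (Theorem 5.2). The separation is Corollary 5.3.
- *Starting from a poset* (Section 6). $h^{(2)}(P)=\log e(P)-o(n)$ for all posets of height $o(n)$ (Theorem 6.1).
- *Method* (Section 3). Many items can be located in a long chain with almost no rounding loss, whether the aim is to finish early or to finish late.

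Section 7 lists what is taken from the literature, and Section 8 what remains open.

## 2. Preliminaries

A *ranking* is a linear order on the items, and $x\prec y$ means that $x$ comes before $y$. The *height* of a poset is the largest number of points in a chain. We write $h^{(k)}(P)$ for the complexity of type $k$ when the target is known to be a linear extension of $P$. The game ends when only one extension is consistent with the answers. Clearly $h^{(3)}\le h^{(5)}$ and $h^{(3)}\le h^{(2)}\le h^{(4)}$.

**Definition 2.1.** In a *comparison tree*, each internal node names a pair and has one child for each of the two outcomes. A leaf is *realised* if some linear extension of $P$ has all the outcomes on its path. The *Littlestone dimension* $\mathrm{Ld}(P)$ is the largest $d$ for which some comparison tree has all its leaves realised and at depth at least $d$. For the antichain we write $\mathrm{Ld}(n)$.

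Cut off at depth $d$, such a tree has the complete binary shape of the certificates in [1, Remark 5.4]. We have

$$\mathrm{Ld}(P)\le h^{(2)}(P)\le\log e(P).\tag{1}$$

For the first inequality, the oracle returns the pair at the current node and moves to the child that contradicts the hypothesis. At least two extensions survive until it reaches a leaf. For the second, the learner orients each pair by majority. The first inequality is in fact an equality [10].

**Locating items.** A known chain of $\ell-1$ items, the *pivots*, cuts a ranking into *cells* $1,\dots,\ell$. Take $m$ further items. An *assignment* sends each of them to a cell. It *implies* an outcome if that outcome holds in every ranking obeying the assignment. Comparisons may involve two of the items, or an item and a pivot.

**Definition 2.2.** $U(\ell,m)$ is the least number of comparisons that always suffices to determine the assignment. $L(\ell,m)$ is the largest $d$ for which there is a comparison tree in which every leaf has depth at least $d$ and carries an assignment implying all the outcomes on its path.

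Both quantities are nondecreasing in $\ell$. For real $\ell\ge1$ put $L(\ell,m)=L(\lfloor\ell\rfloor,m)$ and $U(\ell,m)=U(\lceil\ell\rceil,m)$. Binary search gives

$$L(\ell,m)\ge m\lfloor\log\ell\rfloor,\qquad U(\ell,m)\le m\lceil\log\ell\rceil.\tag{2}$$

## 3. Locating many items without rounding loss

**Proposition 3.1.** *Let $0<\varepsilon\le1/2$ and $E(\varepsilon)=(32/\varepsilon)^{192/\varepsilon}$. For all real $\ell\ge E(\varepsilon)$ and all $m\ge0$,*

$$L(\ell,m)\ge m\log((1-\varepsilon)\ell)-E(\varepsilon),\qquad U(\ell,m)\le m\log((1+\varepsilon)\ell)+E(\varepsilon).$$

The bound on $U$ is a form of Sergeev's group insertion [5]. We claim no novelty for it, and prove it because we need this formulation. The basic move in both halves is to compare two items and then search for one of them with unevenly spaced pivots, as in the two-element insertion of Iwama and Teruyama [11]. The ranges that result have many different lengths. Some lengths are close to a power of two, where (2) loses almost nothing, and we choose the pivots so that every outcome shares this advantage.

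Let $\mathsf L(\delta,E)$ be the assertion that $L(\ell,m)\ge m\log((1-\delta)\ell)-E$ for all real $\ell\ge E$ and all $m$. Let $\mathsf U(\delta,E)$ be the assertion that $U(\ell,m)\le m\log((1+\delta)\ell)+E$ in the same range.

**Lemma 3.2.** *Let $E\ge1$, $\delta'=\delta-\delta^2/64$ and $E'=(32/\delta)^3E$.*

(i) *If $0<\delta\le1/2$, then $\mathsf L(\delta,E)$ implies $\mathsf L(\delta',E')$.*

(ii) *If $0<\delta\le1$, then $\mathsf U(\delta,E)$ implies $\mathsf U(\delta',E')$.*

*Proof.* Put $\eta=\delta/16$ and let $s$ be the power of two in $[\eta^{-3},2\eta^{-3})$. Then $\delta'=\delta-4\eta^2$ and $4sE\le E'$. Fix $\ell\ge E'$, and note that $\eta\ell\ge\ell/(4s)\ge E$.

(i) Put $\theta=1-\delta$ and $f(t)=\max\{\theta t,2^{\lfloor\log t\rfloor}\}$. This function is nondecreasing and satisfies $t/2\le f(t)\le t$. By the hypothesis and (2), $L(t,m)\ge m\log f(t)-E$ for $t\ge E$.

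Let $p$ be the power of two in $(\ell/4,\ell/2]$. On $[p,p/\theta]$ we have $f\ge p$. So between the graph of $f$ and the line $\theta t$ lies a triangle of area at least $\delta^2p^2/2\ge8\eta^2\ell^2$. Hence

$$\int_{\eta\ell}^{\ell}f\ \ge\ \frac{\ell^2}{2}(\theta+15\eta^2).\tag{3}$$

Define

$$c=\frac{\ell^2}{2s}(\theta+12\eta^2),\qquad t_0=\eta\ell,\qquad w_j=\frac{c}{f(t_{j-1})},\qquad t_j=t_{j-1}+w_j .$$

We claim that $t_s\le\ell$. If not, at most $s$ of the intervals $[t_{j-1},t_j]$ cover $[\eta\ell,\ell]$. On each of them, truncated at $\ell$, the integral of $f$ is at most $c$ plus $w_j$ times the increase of $f$. We have $w_j\le2c/(\eta\ell)$, and the increases total at most $\ell$. Thus

$$\int_{\eta\ell}^{\ell}f\le c\Big(s+\frac2\eta\Big)\le cs(1+2\eta^2)\le\frac{\ell^2}{2}(\theta+14\eta^2),$$

contradicting (3). The claim also gives $w_j\ge c/\ell\ge\ell/(4s)\ge E$ for $j\le s$.

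For $1\le j\le s$ consider the ranges of cells

$$R_j=\{\lfloor t_{j-1}\rfloor+1,\dots,\lfloor t_j\rfloor\},\qquad R'_j=\{1,\dots,\lfloor t_{j-1}\rfloor\}.$$

Note that $|R_j|\ge\lfloor w_j\rfloor$. Split the items into pairs. Compare the members of each pair, and call them $y\prec x$ according to the outcome. Make $\log s$ comparisons of $x$ with pivots, in a binary search among $R_1,\dots,R_s$. If the search ends at $R_j$, confine $x$ to $R_j$ and $y$ to $R'_j$. Every assignment respecting these ranges implies all $\log(2s)$ outcomes for the pair.

The paired items now form at most $2s$ groups according to their ranges. Run an optimal tree for each group in turn, and at each leaf take the union of the assignments. Apart from a loss of $E$ per group, each pair contributes to the depth at least

$$\log(2s)+\log(\theta w_j)+\log f(t_{j-1})=\log\big(\theta(\theta+12\eta^2)\ell^2\big)\ge2\log\big((\theta+4\eta^2)\ell\big).$$

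An unpaired item contributes at least $\log\ell-1$, by (2). The total loss is at most $2sE+1\le E'$.

(ii) Put $\theta=1+\delta$. Let $g(t)=\min\{\theta t,2^{\lceil\log t\rceil}\}$ for $t\ge\eta\ell$, and $g(t)=g(\eta\ell)$ for all smaller $t$. Then $g$ is nondecreasing, $\eta\ell\le g(t)\le2\ell$ for $t\le\ell$, and $U(\lceil t\rceil,m)\le m\log g(t)+E$ for $t>0$.

Let $p$ be the power of two in $(\ell/2,\ell]$. On $[p/\theta,p]$ we have $g\le p$, which saves an area of at least $\delta^2p^2/4\ge16\eta^2\ell^2$ against the line $\theta t$. The constant part of $g$ adds at most $\eta^2\ell^2$. Hence

$$\int_0^\ell g\ \le\ \frac{\ell^2}{2}(\theta-30\eta^2).\tag{4}$$

This time define

$$c=\frac{\ell^2}{2s}(\theta-12\eta^2),\qquad t_0=\ell,\qquad w_j=\frac{c}{g(t_{j-1})},\qquad t_j=t_{j-1}-w_j .$$

Then $E\le c/(2\ell)\le w_j\le c/(\eta\ell)$. If $t_s>0$, we would have

$$\int_0^\ell g\ge\sum_{j=1}^sw_jg(t_j)\ge c\Big(s-\frac2\eta\Big)\ge\frac{\ell^2}{2}(\theta-16\eta^2),$$

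contradicting (4). So the $s$ ranges $\{\lceil t_j\rceil+1,\dots,\lceil t_{j-1}\rceil\}$ cover all the cells.

Pair the items as before. In $\log(2s)$ comparisons we order a pair as $y\prec x$ and find the range containing $x$. If it is the $j$th, then $x$ has at most $\lceil w_j\rceil$ possible cells and $y$ has at most $\lceil t_{j-1}\rceil$. Finish each of the at most $2s$ groups optimally. A pair costs at most

$$\log(2s)+\log(\theta w_j)+\log g(t_{j-1})=\log\big(\theta(\theta-12\eta^2)\ell^2\big)\le2\log\big((\theta-4\eta^2)\ell\big),$$

and the additional cost is again at most $2sE+1\le E'$. □

*Proof of Proposition 3.1.* By (2), $\mathsf L(1/2,1)$ and $\mathsf U(1,1)$ hold. Apply Lemma 3.2 until $\delta\le\varepsilon$. Each application raises $1/\delta$ by at least $1/64$, so there are at most $64/\varepsilon$ of them. Each multiplies $E$ by at most $(32/\varepsilon)^3$. □

## 4. Counterexamples alone

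**Theorem 4.1.** $\ \log n!-O\!\left(\dfrac{n\log\log n}{\log n}\right)\le\mathrm{Ld}(n)\le h^{(2)}(n)\le\log n!$.

*Proof.* By (1), only the first inequality needs proof. At each leaf of an optimal tree for $N$ items, choose a ranking that realises the leaf and use it as a chain of pivots for $m$ new items. This shows that

$$\mathrm{Ld}(N+m)\ge\mathrm{Ld}(N)+L(N+1,m).$$

Let $n$ be large and $\varepsilon=768\log\log n/\log n$, so that $E(\varepsilon)\le n^{1/4}$. Put $b=\lceil\sqrt n\rceil$. Start from $\mathrm{Ld}(b)\ge0$ and add the other items in batches of size $b$, the last possibly smaller. By Proposition 3.1, a batch of $m$ items added to $N$ items contributes at least

$$m\log(N+1)-2\varepsilon m-n^{1/4}\ \ge\ \log\frac{(N+m)!}{N!}-b\log\frac{N+m+1}{N+1}-2\varepsilon m-n^{1/4}.$$

Both logarithms on the right telescope. Therefore

$$\mathrm{Ld}(n)\ge\log n!-\log b!-b\log(n+1)-2\varepsilon n-O(n^{3/4}).\qquad\square$$

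## 5. Comparisons and counterexamples together

**Theorem 5.1.** *$h^{(5)}(n)\le\log n!-\gamma n+o(n)$, where $\gamma=\frac14\log\frac{32}{27}=0.0612\ldots$*

**Theorem 5.2.** *Every poset $P$ on $n$ points has $h^{(3)}(P)\ge\log e(P)-8n$.*

**Corollary 5.3.** *Both $h^{(3)}(n)$ and $h^{(5)}(n)$ are $\log n!-\Theta(n)$. For all large $n$,*

$$h^{(5)}(n)\le\min\{h^{(1)}(n),\,h^{(2)}(n),\,h^{(4)}(n)\}-0.06\,n.$$

The corollary follows from the two theorems, Theorem 4.1, and the counting bound $h^{(1)}(n)\ge\log n!$.

**The learner.** A *block* consists of three items $a,b,c$ for which only $a\prec b$ is recorded. We call $c$ its *loose* item. If the learner proposes $a,c,b$, either possible counterexample determines the order of the block. One query thus settles three possibilities.

*Proof of Theorem 5.1.* Sort $N=\lceil3n/4\rceil$ items with $\log N!+o(n)$ comparisons [5], and make every third one a pivot.

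From now on the learner records a chain of pivots. Each *stretch* between consecutive pivots, or beyond the first or last, holds a block or a chain of at most two items. Any other relations it learns are forgotten. The pivots and the loose items together form a known chain of *separators*, and in this proof cells are taken with respect to that chain. Initially there are $\lfloor N/3\rfloor+1$ cells.

*Inserting an item whose cell is known.* Let $x$ be the item. There are three cases.

1. Its stretch holds at most one item. At most one comparison adds $x$ to that chain.
2. Its stretch holds a chain of two items. These form a block with $x$ as the loose item, and no comparison is made.
3. Its stretch holds a block $a\prec b$, $c$. The order of $x$ and $c$ is known, since $c$ is a separator. Compare $b$ with the later of $x$ and $c$. This identifies the last of the four items, which becomes a pivot. The other three form a block, and the stretch after the new pivot is empty.

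In every case, the number of comparisons plus the increase in the number of blocks is at most one. The number of cells rises by zero or one, and pivots remain pivots.

*Finding the cells.* Fix $\varepsilon\in(0,1/2]$. Take the remaining items in batches of size $m=\lceil n^{1/3}\rceil$, the last possibly smaller, and let $2^r\in[\sqrt n,2\sqrt n)$ with $r$ an integer. Suppose a batch begins with $M$ cells.

No two consecutive separators are loose. So we can cut at pivots to divide the cells into runs of at most $2^r-m$ cells, all but the last having at least $2^r-m-1$. Find the run of every item in the batch by Proposition 3.1, with $\ell=M/(2^r-m-1)$. This exceeds $E(\varepsilon)$ for large $n$, because $M\ge N/3$.

Now insert the items one at a time. No run exceeds $2^r$ cells during the batch, so $r$ comparisons find the current cell of an item within its run. Finding cells therefore costs at most $\log M+\log(1+\varepsilon)+o(1)$ per item, plus $E(\varepsilon)$ per batch. For an item with $j$ insertions before it, $M\le N/3+1+j$.

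*Finishing.* When every item is in, only the orders inside the blocks are unknown. Propose the ranking that is correct elsewhere and lists each unresolved block as $a,c,b$. A confirmation ends the game, and a counterexample resolves a block. So one proper hypothesis per block suffices.

As $\varepsilon$ was arbitrary, the total number of queries is at most

$$\log N!+\sum_{j=0}^{n-N-1}\Big(1+\log\big(\tfrac N3+1+j\big)\Big)+o(n).$$

Up to $o(n)$, this falls short of $\log n!$ by

$$\sum_{j=0}^{n-N-1}\log\frac{N+1+j}{2N/3+2+2j}=n\int_0^{1/4}\log\frac{3/4+v}{1/2+2v}\,dv+O(1)=\frac n4\log\frac{32}{27}+O(1).\qquad\square$$

**The adversary.** We work with volumes in the order polytope [12], as Kahn and Linial do for balanced pairs [13]. The extra device is to create a pivot whenever a suitable one is missing, by fixing an item at its median. Such a step can cost many bits, but costly pivots are far apart, so there are few of them. We need the following standard facts (see [14] for the concavity used in the proof).

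**Lemma 5.4.** *Let $f$ be a log-concave probability density of bounded support on the line, with median $z$, and let $\sigma=1/\sup f$. Then $f(z)\ge1/(2\sigma)$ and $-\int f\log f\le\log(\mathrm e\sigma)$.*

*Proof.* Let $G$ be the distribution function and $I=f\circ G^{-1}$ on $(0,1)$. The right derivative of $I$ is that of $\ln f$ composed with $G^{-1}$, so $I$ is concave. For each $p\in(0,1)$, it therefore lies above the tent function that vanishes at $0$ and $1$ and has value $I(p)$ at $p$. This gives $I(1/2)\ge I(p)/2$ and

$$-\int f\log f=-\int_0^1\log I\le\log(\mathrm e/I(p)).$$

Let $I(p)$ tend to $1/\sigma$. □

*Proof of Theorem 5.2.* For $n\le256$ we have $\log e(P)\le8n$, so assume $n>256$.

The adversary keeps some items *pinned* at distinct values in $(0,n)$. The others form a set $F$. Let $K\subseteq(0,n)^F$ consist of the points that, together with the pinned values, satisfy the strict inequalities given by $P$ and by all answers so far. This set is open and convex, and it will always be nonempty. Put $\phi=\log\operatorname{vol}K$, with volume $1$ if $F$ is empty. Initially nothing is pinned, and

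$$\phi=\phi_0=\log\frac{e(P)\,n^n}{n!}\ \ge\ \log e(P)+n\log\mathrm e-\log(\mathrm e\sqrt n).\tag{5}$$

Put $\phi^*=n\log(16\mathrm e)$ and $u=(\phi-\phi^*)/n$. The points of $(0,n)^F$ that induce any one order on $F$ have volume $n^{|F|}/|F|!\le\mathrm e^n$. So the ranking is undetermined as long as $\phi\ge\phi^*$. The adversary plays as follows until $\phi<\phi^*$, and then commits to any consistent target.

It answers a comparison so as to keep at least half of $K$. This lowers $\phi$ by at most $1$.

Given a hypothesis, it considers a uniform point of $K$. By the Brunn–Minkowski theorem each coordinate has a log-concave density, and the entropies of the coordinates sum to at least $\phi$. By Lemma 5.4, some $x\in F$ has

$$\sigma\ge2^{\phi/n}/\mathrm e=16\cdot2^u.$$

Let $z$ be the median of that coordinate.

- If some pinned item $y$ lies within $\sqrt\sigma$ of $z$, the adversary returns $\{x,y\}$ as a counterexample. Each order of this pair holds on a fraction at least $1/2-1/\sqrt\sigma$ of $K$. So $\phi$ falls by at most
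$$1-\log(1-2/\sqrt\sigma)\le1+4/\sqrt\sigma\le1+2^{-u/2}.$$
- Otherwise it pins $x$ at $z$ and considers the same hypothesis afresh. The volume is multiplied by the density at $z$, so $\phi$ falls by at most $\log(2\sigma)$.

For $t\ge16$, the pins made with $\sigma\ge t$ are more than $\sqrt t$ apart. Each is also at least $\sigma/2\ge\sqrt t$ from $0$. So there are at most $n/\sqrt t$ of them, and all the pins together lower $\phi$ by at most

$$\sum\log(2\sigma)\le5\cdot\frac n4+\int_4^\infty n2^{-v/2}\,dv=\Big(\frac54+\frac1{2\ln2}\Big)n<1.972\,n.$$

Define

$$\Psi(\phi)=n\int_0^{\max(u,0)}\frac{dv}{1+2^{-v/2}}.$$

This is a convex, nondecreasing, $1$-Lipschitz function of $\phi$, with slope $1/(1+2^{-u/2})$ for $u>0$. Hence each answered query lowers $\Psi$ by at most $1$, and the pins lower it by less than $1.972n$ in all. The game cannot end before $\Psi=0$.

Since $\int_0^\infty dv/(1+2^{v/2})=2$, we have $\Psi(\phi_0)\ge\phi_0-\phi^*-2n$. By (5), the number of queries is at least

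$$\log e(P)-7.972\,n-\log(\mathrm e\sqrt n)\ \ge\ \log e(P)-8n.\qquad\square$$

## 6. Starting from a poset: a linear saving by counterexamples alone needs linear height

**Theorem 6.1.** *For every $\alpha>0$ there is $\beta>0$ such that every poset $P$ on $n$ points of height at most $\beta n$ satisfies*

$$\log e(P)-\alpha n\le\mathrm{Ld}(P)\le h^{(2)}(P)\le\log e(P).$$

A *labelling* is a map $Z:P\to\{1,\dots,M\}$ with $Z(x)<Z(y)$ whenever $x<y$ in $P$. The next lemma rests on the log-concavity theorem of Daykin, Daykin and Paterson [15]. We need it with some labels prescribed, so we include a lattice proof of the kind given by Chan and Pak [16].

**Lemma 6.2.** *Prescribe the labels of some items, and let $x$ be another item. Let $\omega_j$ count the labellings that obey the prescription and have $Z(x)=j$. Suppose $W=\sum_j\omega_j>0$, and let $0<\varepsilon<1$. Then the terms smaller than $\varepsilon\max_j\omega_j$ sum to at most $2\varepsilon W$.*

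*Proof.* Let $\mathcal S_j$ be the set counted by $\omega_j$. If $i<j$, $Z\in\mathcal S_i$ and $Z'\in\mathcal S_j$, then the pointwise minimum and maximum satisfy

$$(Z+1)\wedge Z'\in\mathcal S_{i+1},\qquad\big((Z+1)\vee Z'\big)-1\in\mathcal S_{j-1}.$$

Subsets of a finite distributive lattice obey $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$ [17]. Taking $\mathcal A=\mathcal S_i+1$ and $\mathcal B=\mathcal S_j$ gives $\omega_i\omega_j\le\omega_{i+1}\omega_{j-1}$. So the sequence is log-concave and has no internal zeros.

Let $j_0$ be a mode, and let $j_0+r$ be the first index to its right with a small term, if there is one. Then $\omega_{j+r}\le\varepsilon\omega_j$ for all $j\ge j_0$. The small terms on the right therefore sum to at most $\varepsilon W$. The left side is symmetric. □

*Proof of Theorem 6.1.* Fix $0<\varepsilon\le1/100$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$. Put

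$$E=E(\varepsilon),\qquad\ell=\lceil2E/\varepsilon^2\rceil,\qquad M=\lceil\beta n/\varepsilon\rceil,\qquad T=M\ell.$$

The height $H$ satisfies $1\le H\le\beta n\le\varepsilon M$. Thus $T/n\le2\beta\ell/\varepsilon$, which we can make as small as we like by the choice of $\beta$.

Let $\Omega$ be the number of labellings. The order-preserving maps $P\to(0,M-H)$ form a set of volume $(M-H)^ne(P)/n!$. Rounding coordinates up shows that there are at least this many weakly order-preserving maps into $\{1,\dots,M-H\}$. Adding at each $x$ the size of the longest chain ending at $x$ turns these into distinct labellings. Hence

$$\Omega\ge\big((1-\varepsilon)M\big)^ne(P)/n!.\tag{6}$$

Divide $(0,T]$ into the *segments* $((j-1)\ell,j\ell]$ for $1\le j\le M$. We describe a comparison tree as a procedure that accepts either outcome of each comparison. It gives every item a *location* inside one segment. A location is either an open interval with integer endpoints, or an integer at which the item is *pinned*. We maintain three properties:

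- no two items are pinned at the same integer;
- the segments chosen so far extend to a labelling;
- every outcome so far holds for every choice of distinct values from the locations.

Once all items have locations, any such choice gives a linear extension of $P$ with all these outcomes.

*Step 1: choosing locations.* Process the items in any order. For the current item $x$, let $\omega_j$ and $W$ be as in Lemma 6.2, with the earlier segments prescribed, and let $\omega^*=\max_j\omega_j$. Choose the integer $d\ge0$ for which

$$\mu=(1-10\varepsilon)W/2^d\ \in\ (\varepsilon^2\omega^*/2,\ \varepsilon^2\omega^*].$$

For each $j$ with $\omega_j\ge\varepsilon\omega^*$ put $a_j=\ell\mu/\omega_j$, so that $1/\varepsilon\le E\le a_j\le\varepsilon\ell$. Pack segment $j$ with disjoint open intervals of length $\lceil a_j\rceil$ with integer endpoints, and call them *candidates*. The segment holds at least

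$$\frac{\ell}{(1+\varepsilon)a_j}-1\ge(1-2\varepsilon)\frac{\omega_j}{\mu}$$

of them. By Lemma 6.2 there are at least $(1-4\varepsilon)W/\mu\ge(1+6\varepsilon)2^d$ candidates in all.

Put $g_k=\lfloor\varepsilon2^{k/2}\rfloor$, $N_0=1$ and $N_k=2N_{k-1}+2g_k$. Then

$$N_d\le2^d\Big(1+2\varepsilon\sum_{k\ge1}2^{-k/2}\Big)\le(1+5\varepsilon)2^d.$$

So we may start a search at level $d$ with $N_d$ candidates, listed from left to right. At level $k\ge1$ we hold $N_k$ candidates. Let $z$ be the right endpoint of candidate number $N_k/2$.

- If an item is pinned within distance $g_k$ of $z$, it separates the first $N_{k-1}$ candidates from the last $N_{k-1}$. Compare $x$ with it, keep the group that agrees with the outcome, and go to level $k-1$.
- Otherwise pin $x$ at $z$ and stop.

At level $0$, the one remaining candidate becomes the location $J_x$. With either ending the three properties are preserved.

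If $x$ reaches level $0$ in segment $j$, it has undergone $d$ comparisons, and

$$d+\log|J_x|\ge d+\log a_j=\log\ell+\log(W/\omega_j)+\log(1-10\varepsilon).\tag{7}$$

If it is pinned in segment $j$ at level $k$, its $d-k$ comparisons fall short of the right side of (7) by at most $k+\log\ell$. Pins made at level $k$ are at least $g_k+1>\varepsilon2^{k/2}$ from each other and from $0$. So all the shortfalls total at most

$$\sum_{k\ge1}(k+\log\ell)\frac{T}{\varepsilon2^{k/2}}=O_\varepsilon(T).$$

The product of the ratios $W/\omega_j$ over all items telescopes to $\Omega$. If $D_1$ comparisons were made in this step, then

$$D_1+\sum_{x\text{ unpinned}}\log|J_x|\ \ge\ \log\Omega+n\log\ell-O(\varepsilon n)-O_\varepsilon(T).\tag{8}$$

*Step 2: refining to unit intervals.* While the interval of some unpinned item contains an unoccupied integer, pin the item there. This happens at most $T$ times and removes at most $\log\ell$ from the sum each time, so (8) persists.

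Each remaining interval $J$ is now cut by pinned items into $|J|\ge E$ unit cells. Group the unpinned items by interval, which gives at most $T\ell$ groups, and apply the bound on $L$ in Proposition 3.1 to each group. Every unpinned item receives a unit interval as its new location. The number of comparisons made is

$$D_2\ge\sum_{x\text{ unpinned}}\log|J_x|-2\varepsilon n-T\ell E.\tag{9}$$

*Step 3: ordering each unit interval.* Let $n_t$ items have location $(t-1,t)$. By the three properties, every combination of orders of these sets is realised. Theorem 4.1 gives $\mathrm{Ld}(k)\ge\log k!-\varepsilon k-O_\varepsilon(1)$ for all $k$. Running its tree on each set makes $D_3$ further comparisons, with every leaf realised, where

$$D_3\ge\sum_t\log n_t!-\varepsilon n-O_\varepsilon(T).\tag{10}$$

Put $n'=\sum_tn_t\ge n-T$. A multinomial coefficient with $T$ parts is at most $T^{n'}$. So for $T\le n$,

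$$\prod_tn_t!\ \ge\ \frac{n'!}{T^{n'}}\ \ge\ \frac{n!}{T^n}\Big(\frac Tn\Big)^T.\tag{11}$$

Combine (6) and (8)–(11), using $T=M\ell$. Every leaf has depth

$$D_1+D_2+D_3\ge\log e(P)-O(\varepsilon n)-O_\varepsilon(T)-T\log(n/T).$$

Choose $\varepsilon$ so that the first error term is at most $\alpha n/2$. Then choose $\beta$ so that the other two together are at most $\alpha n/2$. The remaining inequalities are (1). □

**Remark 6.3.** The condition on the height is needed. Let $P$ be the ordinal sum of $k$ blocks and an antichain of $n-3k$ points. Its height is at most $2k+1$. A counterexample to the majority hypothesis either resolves a block or at least halves the number of orders of the antichain. Hence

$$h^{(2)}(P)\le k+\log(n-3k)!=\log e(P)-k\log(3/2).$$

So the largest value of $\log e(P)-h^{(2)}(P)$ over $n$-point posets of height at most $H(n)$ is $o(n)$ if and only if $H(n)=o(n)$. By Theorem 5.2 it never exceeds $8n$.

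## 7. What the proofs rest on

No proof above uses a computer search, and none has been machine-checked. Besides textbook facts (Stirling's bound, subadditivity of entropy and the Brunn–Minkowski theorem), two results are used without proof. Sergeev's worst-case bound $h^{(1)}(n)\le\log n!+o(n)$ [5] opens the proof of Theorem 5.1. The lattice inequality [17] is used in Lemma 6.2. The exact values in [1, 3] serve only as motivation.

## 8. The frontier

**Question 8.1.** Does $(\log n!-h^{(5)}(n))/n$ converge, and to what?

Its limit points lie between $0.0612$ and $8$, and we have no reason to think either end sharp. The least $n$ with $h^{(5)}(n)<h^{(4)}(n)$ is also unknown to us. It exists by Corollary 5.3 and is at least $7$ by [3].

**Question 8.2.** How many comparisons does a linear saving need?

The learner of Theorem 5.1 makes about $n\log n$ comparisons and at most $n/4$ hypotheses. Theorem 4.1 shows that the comparisons cannot all be dispensed with. It leaves open whether $O(n)$ of them would do.

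**Question 8.3.** Is $\log n!-\mathrm{Ld}(n)$ unbounded?

By [1, Remark 7.1] it is about $1.3$ at $n=7$, and Theorem 4.1 bounds it by $O(n\log\log n/\log n)$.
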